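\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\operatorname}
\newcommand{\fineass}{\hfill{\small$\blacksquare$}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}

\title{Optimal complexity of stochastic Nash equilibrium seeking in strongly monotone and restricted Lipschitz games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
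We ask whether Nash equilibrium seeking can be accelerated when the pseudogradient is $\mu$-strongly monotone and its Lipschitz constant with respect to the solution, $\ell$, is much smaller than its global one, $L$. For ill-conditioned games in high dimension, we prove that reaching accuracy $\varepsilon$ from distance $D$, with variance $\sigma^2$, takes a number of samples of exact order $\min\{\ell^2/\mu^2,L/\mu\}\ln(D/\varepsilon)+\sigma^2/(\mu\varepsilon)^2$. Thus no algorithm, deterministic or randomized, improves on both the forward--backward and the extragradient rate, even in two-player zero-sum games. If instead the agents interact linearly, the minimum can be replaced by $\ell/\mu$, however large $L$ is.
\end{abstract}

\section{Introduction}

In 1976, Galina Korpelevich showed that a second gradient evaluation per iteration stabilizes the search for a saddle point \cite{korpelevich}. Her extragradient method is now a standard tool for stochastic Nash equilibrium problems (SNEPs), where several agents minimize coupled expected costs using samples of their gradients \cite{kannan,gidel}. One reason is speed. If the pseudogradient is $\mu$-strongly monotone and $L$-Lipschitz continuous, extragradient-type methods halve the error in $\mc O(L/\mu)$ iterations \cite{kotsalis}, against $\mc O(L^2/\mu^2)$ for the stochastic forward--backward (SFB) algorithm.

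The SFB algorithm, however, asks less of the game. Franci and Grammatico \cite{franci} analyze it under \textit{restricted} properties, which only compare a point with the solution. Their estimates give $\mc O(\ell^2/\mu^2)$ iterations, where $\ell$ is the restricted Lipschitz constant. This constant can be arbitrarily smaller than $L$, for instance when a marginal price rises abruptly away from the equilibrium. It is then natural to ask whether the two advantages can be combined. \textit{In a monotone game, can some algorithm halve the error in $\mc O(\ell/\mu)$ evaluations, or at least improve on both $\ell^2/\mu^2$ and $L/\mu$?}

There are reasons to hope so, since monotonicity turns a bound at the solution into information about all other points. With a single agent and a convex cost, a quadratic upper bound at the minimizer already gives a complexity linear in $\ell$ \cite{goujaud}. Moreover, the lower bounds known to us leave the question open (Table \ref{table}). Those in \cite{zhang,ibrahim} use quadratic games, where $\ell=L$, so they certify no more than $\ell/\mu$. Nonlinear coupling has recently been used to sharpen bounds stated in terms of global smoothness constants \cite{nonlinear}. The closest result is \cite{guille}: gradient descent is exactly optimal for nonconvex functions whose gradient is restricted strongly monotone and restricted Lipschitz. The hard functions there are obtained by placing narrow bumps around the queried points, which preserves neither monotonicity nor a prescribed $L$.

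\begin{table}[h]
\begin{center}
\begin{tabular}{lccc}
\toprule
 & \cite{zhang,ibrahim} & \cite{guille} & Theorem \ref{theo_lower}\\
\midrule
\textsc{Mon.} & \cmark & \xmark & \cmark\\\midrule
\textsc{Res.} & \xmark & \cmark & \cmark\\\midrule
\textsc{Lip.} & \cmark & \xmark & \cmark\\\midrule
\textsc{Rand.} & \xmark & \xmark & \cmark\\\midrule
\textsc{Bound} & $\frac{\ell}{\mu}=\frac{L}{\mu}$ & $\frac{\ell^2}{\mu^2}$ & $\min\big\{\frac{\ell^2}{\mu^2},\frac{L}{\mu}\big\}$\\
\bottomrule
\end{tabular}
\end{center}
\caption{Lower bounds on the factor multiplying $\ln(1/\varepsilon)$. The rows say whether the hard problem is monotone (Mon.), exploits $\ell\ll L$ (Res.), has a prescribed global Lipschitz constant (Lip.), and covers randomized algorithms (Rand.).}\label{table}
\end{table}

We answer the question up to absolute constants.
\begin{itemize}
\item In general the answer is negative: every algorithm needs order $\min\{\ell^2/\mu^2,L/\mu\}\ln(1/\varepsilon)$ evaluations. This holds for noiseless two-player zero-sum games that are globally strongly monotone and cocoercive, and it is our main result.
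\item The answer is positive in monotone games with linear interactions, where order $(\ell/\mu)\ln(1/\varepsilon)$ iterations suffice.
\item One distributed algorithm attains both rates, with the optimal dependence on the variance. The matching bounds also account for restricted cocoercivity, hence for all the constants used in \cite{franci}.
\end{itemize}

\subsection{Notation and preliminaries}

Standing Assumptions are always in force, whereas Assumptions apply only where they are named. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\op{col}$ stacks its arguments. For a proper, lower semicontinuous, convex $g$, we set $\op{prox}_g(v)=\op{argmin}_u\{g(u)+\frac12\|u-v\|^2\}$. For a closed convex set $C$, the inclusion $\pi\in\mathrm N_C(u)$ means that $u\in C$ and $\langle\pi,v-u\rangle\le0$ for all $v\in C$.

A mapping $F:\RR^n\to\RR^n$ is monotone, $\mu$-strongly monotone or $\beta$-cocoercive if, for all $x,y$, the product $\langle F(x)-F(y),x-y\rangle$ is at least $0$, $\mu\|x-y\|^2$ or $\beta\|F(x)-F(y)\|^2$, respectively. It is $L$-Lipschitz if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$. A property is \textit{restricted} if it is required only when $y$ is the solution.

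\section{Stochastic Nash equilibrium problem}

Each agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\RR^{n_i}$ to minimize
$$\JJ_i(x_i,\bs x_{-i})=\EE[f_i(x_i,\bs x_{-i},\xi)]+g_i(x_i),$$
where $\bs x_{-i}$ lists the decisions of its opponents and $\xi$ is random. We write $\bs x=\op{col}(x_1,\dots,x_N)\in\RR^n$ and $g(\bs x)=\sum_ig_i(x_i)$.

\begin{standassumption}
Each $f_i$ is convex and continuously differentiable in $x_i$, and its expectation is finite and commutes with $\nabla_{x_i}$. Each $g_i$ is convex and lower semicontinuous, with nonempty compact domain $\Omega_i$.
\fineass\end{standassumption}

Let $\bs\Omega=\prod_i\Omega_i$. The sampled and the expected pseudogradient are
$$F_{\rm SA}(\bs x,\xi)=\op{col}(\nabla_{x_i}f_i(\bs x,\xi))_{i\in\mc I},\quad \FF(\bs x)=\EE[F_{\rm SA}(\bs x,\xi)].$$
A point $\bs x^*\in\bs\Omega$ is a stochastic Nash equilibrium (SNE) if no agent gains by deviating alone. By convexity, this is equivalent to
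\begin{equation}\label{eq_svi}
\langle\FF(\bs x^*),\bs x-\bs x^*\rangle+g(\bs x)-g(\bs x^*)\ge0\quad\forall\bs x\in\bs\Omega.
\end{equation}

\begin{standassumption}
There is a SNE $\bs x^*$ within distance $D$ of a given point $\bs x^0\in\bs\Omega$, and $\EE\|F_{\rm SA}(\bs x,\xi)-\FF(\bs x)\|^2\le\sigma^2$ for all $\bs x$.
\fineass\end{standassumption}

A \textit{seeking algorithm with $K$ samples} makes $K$ successive queries and then returns a point $\hat{\bs x}$. A query $\bs x$ is answered by $F_{\rm SA}(\bs x,\xi)$, with a new independent sample of $\xi$. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed. They take values within distance $R$ of $\bs\Omega$, where $R\ge0$ is arbitrary but does not depend on the dimension. The algorithm may be centralized, and it knows $g$, $\bs x^0$ and all the constants of the problem.

These constants come from the following assumptions, the first three of which are those of \cite{franci}.

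\begin{assumption}[Restricted strong monotonicity]\label{ass_mon}
For some $\mu>0$ and all $\bs x$,
$$h(\bs x):=\langle\FF(\bs x)-\FF(\bs x^*),\bs x-\bs x^*\rangle\ge\mu\|\bs x-\bs x^*\|^2.$$
\end{assumption}

\begin{assumption}[Restricted Lipschitz continuity]\label{ass_res}
For all $\bs x$, $\|\FF(\bs x)-\FF(\bs x^*)\|\le\ell\|\bs x-\bs x^*\|$.
\fineass\end{assumption}

\begin{assumption}[Restricted cocoercivity]\label{ass_coco}
For all $\bs x$, $h(\bs x)\ge\beta\|\FF(\bs x)-\FF(\bs x^*)\|^2$.
\fineass\end{assumption}

\begin{assumption}[Global Lipschitz continuity]\label{ass_lip}
$\FF$ is $L$-Lipschitz.
\fineass\end{assumption}

We allow $\ell=\infty$, $\beta=0$ or $L=\infty$, meaning that the corresponding assumption is dropped, provided that
\begin{equation}\label{eq_kappa}
\kappa:=\min\Big\{\frac{\ell^2}{\mu^2},\ \frac1{\beta\mu},\ \frac L\mu\Big\}
\end{equation}
is finite. Under Assumption \ref{ass_mon} the SNE is unique.

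\section{Distributed stochastic algorithm with extrapolation from the past}

Our upper bounds use Popov's method \cite{popov,hsieh} with geometrically increasing batches, as in \cite{lei}. It is displayed as Algorithm \ref{algo}, where $\hat F^k=\op{col}(\hat F_i^k)_{i\in\mc I}$ is the average of $F_{\rm SA}(\bs y^k,\xi)$ over $S^k$ new samples.

\begin{algorithm}[t]
\caption{Distributed Stochastic Popov Method}\label{algo}
Initialization: $y_i^{-1}=x_i^0$, and agent $i$ computes $\hat F_i^{-1}$.\\
Iteration $k\ge0$: Agent $i$ sets
$$y_i^k=\op{prox}_{\gamma g_i}[x_i^k-\gamma\hat F_i^{k-1}],$$
collects the $y_j^k$ that enter its cost, computes $\hat F_i^k$ and sets
$$x_i^{k+1}=\op{prox}_{\gamma g_i}[x_i^k-\gamma\hat F_i^{k}].$$
\end{algorithm}

The analysis rests on one inequality, which lets the pseudogradient vary abruptly wherever $h$ is large enough.

\begin{assumption}[Mixed Lipschitz continuity]\label{ass_mixed}
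For some $a>0$ and all $\bs x,\bs y$,
$$\|\FF(\bs x)-\FF(\bs y)\|^2\le a^2\|\bs x-\bs y\|^2+a\,(h(\bs x)+h(\bs y)).$$
\end{assumption}

\begin{assumption}[Step and batch size]\label{ass_step}
Given $\varepsilon\in(0,D]$, the parameters are $\gamma=\frac1{8a}$ and $S^k=1+\lfloor\bar Sq^{\bar k-1-k}\rfloor$, where $\rho=\frac{\gamma\mu}4$, $q=1-\frac\rho2$,
$$\bar k=\Big\lceil\frac1\rho\ln\frac{3D^2}{\varepsilon^2}\Big\rceil\quad\text{and}\quad\bar S=\frac{48\gamma^2\sigma^2}{\rho\,\varepsilon^2}.$$
\end{assumption}

\begin{theorem}\label{theo_upper}
Under Assumptions \ref{ass_mon}, \ref{ass_mixed} and \ref{ass_step}, Algorithm \ref{algo} achieves $\EE\|\bs x^{\bar k}-\bs x^*\|^2\le\varepsilon^2$ with at most
$$2+\frac{32a}{\mu}\ln\frac{3D^2}{\varepsilon^2}+\frac{1536\,\sigma^2}{\mu^2\varepsilon^2}$$
samples.
\end{theorem}
\begin{proof}
See Appendix \ref{app_upper}.
\end{proof}

\subsection{General pseudogradient}

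\begin{corollary}\label{cor_upper}
Assumptions \ref{ass_mon}--\ref{ass_lip} imply Assumption \ref{ass_mixed} with $a=2\mu\kappa$. Hence $\mc O(\kappa\ln(2D/\varepsilon)+\sigma^2/(\mu\varepsilon)^2)$ samples suffice.
\end{corollary}
\begin{proof}
If $\kappa=L/\mu$, use $h\ge0$. Otherwise, $\|\FF(\bs x)-\FF(\bs x^*)\|^2\le\mu\kappa\,h(\bs x)$ for all $\bs x$, and therefore $\|\FF(\bs x)-\FF(\bs y)\|^2\le2\mu\kappa\,(h(\bs x)+h(\bs y))$.
\end{proof}

\begin{remark}
The three rates in \eqref{eq_kappa} are known separately: the first two for the SFB algorithm \cite{franci,loizou} and the third for operator extrapolation \cite{kotsalis}. We include Corollary \ref{cor_upper} as the benchmark for Section \ref{sec_lower}.
\fineass\end{remark}

\subsection{Pseudogradient with linear interactions}

Suppose now that the expected smooth costs have the form $P_i(x_i)+\sum_{j\ne i}x_i^\top A_{ij}x_j$. Examples are Cournot games with affine prices and zero-sum games with bilinear coupling. When monotone, such games satisfy the next assumption.

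\begin{assumption}[Linear interactions]\label{ass_linear}
$\FF$ is monotone and $\FF(\bs x)=\nabla P(\bs x)+A\bs x$ for a matrix $A$ and a continuously differentiable $P:\RR^n\to\RR$.
\fineass\end{assumption}

\begin{theorem}\label{theo_linear}
Assumptions \ref{ass_mon}, \ref{ass_res} and \ref{ass_linear}, with $\ell<\infty$, imply Assumption \ref{ass_mixed} with $a=8\ell$. Hence Algorithm \ref{algo} achieves mean square error $\varepsilon^2$ with
$$\mc O\Big(\frac\ell\mu\ln\frac{2D}\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big)$$
samples.
\end{theorem}
\begin{proof}
See Appendix \ref{app_linear}.
\end{proof}

\begin{remark}
The algorithm does not know $P$ or $A$, and $\FF$ need not be globally Lipschitz. The proof uses an inequality for convex functions with a quadratic upper bound from \cite[Theorem 2.6]{goujaud}, which treats minimization, i.e., $A=0$.
\fineass\end{remark}

\section{Lower bound with nonlinear interactions}\label{sec_lower}

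Without Assumption \ref{ass_linear}, Corollary \ref{cor_upper} cannot be improved, even in the following much smaller class of games.

\begin{assumption}[Monotone zero-sum game]\label{ass_hard}
There are two agents with $n_1=n_2=d$ and $f_2=-f_1$. Each $g_i$ is the indicator function of the ball of radius $D$ centered at the origin, and $\bs x^0=0$. The mapping $\FF$ is globally $\mu$-strongly monotone and globally $\beta$-cocoercive.
\fineass\end{assumption}

\begin{theorem}\label{theo_lower}
Fix $\mu,\ell,\beta,L$ with $\kappa\ge10^6$, and fix $D>0$, $\sigma,R\ge0$ and $K\ge1$. There is a dimension $d$ such that, for every seeking algorithm with $K$ samples, some game satisfying Assumptions \ref{ass_mon}--\ref{ass_lip} and \ref{ass_hard} has
\begin{multline*}
\EE\|\hat{\bs x}-\bs x^*\|^2\\
\ge\frac1{256}\max\Big\{D^2e^{-10^7K/\kappa},\ \min\Big\{D^2,\frac{\sigma^2}{\mu^2K}\Big\}\Big\}.
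\end{multline*}
The first term is obtained on a game without noise.
\end{theorem}
\begin{proof}
See Appendix \ref{app_lower}.
\end{proof}

\begin{corollary}\label{cor_optimal}
Let $\kappa\ge10^6$ and $\varepsilon\le D/32$. The least number of samples that guarantees $\EE\|\hat{\bs x}-\bs x^*\|^2\le\varepsilon^2$ in every dimension under Assumptions \ref{ass_mon}--\ref{ass_lip} is
$$\Theta\Big(\kappa\ln\frac D\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big).$$
The same holds if Assumption \ref{ass_hard} is added.
\end{corollary}
\begin{proof}
Corollary \ref{cor_upper} gives the upper bound. Theorem \ref{theo_lower} forces $K\ge\sigma^2/(16\mu\varepsilon)^2$ and $K\ge2\cdot10^{-7}\kappa\ln\frac D{16\varepsilon}$, and $\ln\frac D{16\varepsilon}\ge\frac15\ln\frac D\varepsilon$.
\end{proof}

The hard game is built from a regularized game of timing, in which two players choose random stopping dates and the earlier one wins. The decision variables of our agents are the prices of the dates, and the pseudogradient is read from the equilibrium of the timing game. If all prices from some date onward are negligible, nobody stops after that date. A query therefore reveals only one new coordinate.

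To make $\ell$ much smaller than $L$, we confine each mixed strategy to a ball whose radius is driven by the last coordinate of the opponent. The ball shrinks to a point at the solution, which gives restricted Lipschitz continuity. The constraint is inactive until that coordinate is discovered, so it gives the algorithm no information. Linking copies of this block at decreasing scales produces the logarithmic factor.

\begin{remark}
Revealing one coordinate per query and hiding the coordinates by a random rotation are established techniques \cite{nemirovski,woodworth,carmon}, and the variance term is a classical two-point bound \cite{tsybakov}. The shrinking ball was suggested by augmented Lagrangians \cite{rockafellar} and by the homogenization of monotone mappings in \cite{andersen}. What is new is a chain that is at once monotone, zero-sum, and restricted Lipschitz with $\ell$ of order $\sqrt{\mu L}$. By Theorem \ref{theo_linear}, no bilinearly coupled game can play this role when $\kappa\gg\ell/\mu$.
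\fineass\end{remark}

\begin{remark}\label{rem_dim}
For deterministic algorithms, a dimension $d\le3(K+\kappa)$ is enough and the queries may be unbounded. For randomized algorithms, our $d$ is exponential in $\kappa+K/\kappa$. The theorem makes no claim in fixed dimension, and its numerical constants have not been optimized.
\fineass\end{remark}

\section{Comparative example}

Take two agents with $\Omega_i=[-2,2]^d$, no noise, and
$$\FF(\bs x)=\begin{bmatrix}\psi(x_1)+\lambda x_2\\ \psi(x_2)-\lambda x_1\end{bmatrix},$$
where $\lambda\ge10^3$ and $\psi(t)=t+\min\{\lambda,\lambda^2\max\{t-1,0\}\}$ acts entrywise. This marginal cost describes a tariff with a steep transition between two tiers. Here $\bs x^*=0$, and we may take $\mu=1$ and $\ell=1+2\lambda$.

The transition forces $L\ge\lambda^2$. Near the origin, $\|\FF(\bs x)\|^2=(1+\lambda^2)h(\bs x)$, which forces $1/\beta\ge\lambda^2$. Thus $\kappa$ is of order $\lambda^2$, and so are the best of the forward--backward and extragradient guarantees. Theorem \ref{theo_linear} reduces this factor to order $\lambda$. In contrast, Theorem \ref{theo_lower} gives another zero-sum game, satisfying the same assumptions with the same $\mu,\ell,\beta,L$, for which order $\lambda^2$ is necessary.

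\section{Conclusion}

In a strongly monotone game, the worst-case number of samples is governed by the better of the forward--backward and extragradient rates. Randomization, global cocoercivity and a zero-sum structure do not improve on these rates. The restricted Lipschitz constant can replace the global one in the accelerated rate when the interactions are linear, but not in general.

\appendices

\section{Auxiliary results}

We use two standard facts. The first is the optimality condition of the proximal operator \cite{bauschke}, and the second is \cite[Theorem 2.3.3]{facchinei}.

\begin{lemma}\label{lemma_prox}
If $x^+=\op{prox}_{\gamma g}(x-\gamma v)$ and $y\in\op{dom}g$, then
\begin{multline*}
2\gamma\big(\langle v,x^+-y\rangle+g(x^+)-g(y)\big)\\
\le\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2.
\end{multline*}
\end{lemma}

\begin{lemma}\label{lemma_vi}
If $C$ is nonempty, closed and convex and $F$ is continuous and strongly monotone, then $-F(u)\in\mathrm N_C(u)$ has exactly one solution.
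\end{lemma}

\section{Proof of Theorem \ref{theo_upper}}\label{app_upper}

\begin{proof}
Assumption \ref{ass_mixed} with $\bs y=\bs x^*$ and the Cauchy--Schwarz inequality give $\|\FF(\bs x)-\FF(\bs x^*)\|\le2a\|\bs x-\bs x^*\|$. Hence $\gamma h(\bs x)\le\frac14\|\bs x-\bs x^*\|^2$ and $\gamma\mu\le\frac14$.

Apply Lemma \ref{lemma_prox} to $\bs x^{k+1}$ with $y=\bs x^*$ and to $\bs y^k$ with $y=\bs x^{k+1}$. Add the two inequalities, eliminate $g$ by \eqref{eq_svi}, and bound $2\gamma\langle\hat F^k-\hat F^{k-1},\bs y^k-\bs x^{k+1}\rangle$ by Young's inequality. This gives
\begin{equation}\label{eq_popov}
\begin{aligned}
&\|\bs x^{k+1}-\bs x^*\|^2+\tfrac12\|\bs x^{k+1}-\bs y^k\|^2\\
&\le\|\bs x^k-\bs x^*\|^2-\|\bs y^k-\bs x^k\|^2+2\gamma^2\|\hat F^k-\hat F^{k-1}\|^2\\
&\quad-2\gamma\langle\hat F^k-\FF(\bs x^*),\bs y^k-\bs x^*\rangle.
\end{aligned}
\end{equation}
Set $h_k=h(\bs y^k)$ and $\nu_k=4\gamma^2\sigma^2(1/S^k+1/S^{k-1})$. The inner product in \eqref{eq_popov} has expectation $\EE h_k$. The errors of different batches are uncorrelated, so Assumption \ref{ass_mixed} yields
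\begin{multline*}
2\gamma^2\EE\|\hat F^k-\hat F^{k-1}\|^2\le\nu_k+\tfrac\gamma2\EE[h_k+h_{k-1}]\\
+\tfrac18\EE\big[\|\bs y^k-\bs x^k\|^2+\|\bs x^k-\bs y^{k-1}\|^2\big].
\end{multline*}
By Assumption \ref{ass_mon},
$$\tfrac78\|\bs y^k-\bs x^k\|^2+\tfrac\gamma2h_k\ge\rho\|\bs x^k-\bs x^*\|^2.$$
Consequently,
$$V_k=\EE\big[\|\bs x^k-\bs x^*\|^2+\tfrac12\|\bs x^k-\bs y^{k-1}\|^2+\gamma h_{k-1}\big]$$
satisfies $V_{k+1}\le(1-\rho)V_k+\nu_k$ and $V_0\le\frac54D^2$.

The initial term contributes at most $\varepsilon^2/2$ to $V_{\bar k}$. If $\sigma>0$, since $1-\rho\le q^2$ and $q\ge\frac12$, the noise contributes at most
$$\frac{12\gamma^2\sigma^2}{\bar S}\sum_{j\ge0}q^j=\frac{\varepsilon^2}2.$$
Finally, the number of samples is $\sum_{k=-1}^{\bar k-1}S^k\le\bar k+1+2\bar S/\rho$, which gives the stated bound.
\end{proof}

\section{Proof of Theorem \ref{theo_linear}}\label{app_linear}

\begin{proof}
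Moving the symmetric part of $A$ into $P$, we may assume $A^\top=-A$. Then $\nabla P$ is monotone, so
$$Q(\bs x)=P(\bs x)-P(\bs x^*)-\langle\nabla P(\bs x^*),\bs x-\bs x^*\rangle$$
is convex and nonnegative. Moreover, $\langle\nabla Q(\bs x),\bs x-\bs x^*\rangle=h(\bs x)\le\ell\|\bs x-\bs x^*\|^2$. Integrating along rays from $\bs x^*$ gives $Q(\bs x)\le\frac\ell2\|\bs x-\bs x^*\|^2$. With $v=\nabla Q(\bs x)$, convexity and $Q(\bs x)\ge0$ imply
$$\frac{\|v\|^2}{2\ell}\ge Q\Big(\bs x^*+\frac v\ell\Big)\ge\frac{\|v\|^2}\ell-h(\bs x).$$
Thus $\|\nabla Q(\bs x)\|^2\le2\ell h(\bs x)\le2\ell^2\|\bs x-\bs x^*\|^2$. Since $A(\bs x-\bs x^*)=\FF(\bs x)-\FF(\bs x^*)-\nabla Q(\bs x)$, we get $\|A\|\le3\ell$. Therefore,
$$\begin{aligned}
&\|\FF(\bs x)-\FF(\bs y)\|^2\\
&\quad\le2\|A(\bs x-\bs y)\|^2+4\|\nabla Q(\bs x)\|^2+4\|\nabla Q(\bs y)\|^2\\
&\quad\le18\ell^2\|\bs x-\bs y\|^2+8\ell\,(h(\bs x)+h(\bs y)),
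\end{aligned}$$
and Theorem \ref{theo_upper} applies with $a=8\ell$.
\end{proof}

\section{Proof of Theorem \ref{theo_lower}}\label{app_lower}

In this appendix, a prime marks the variables of the second agent.

\subsection{One block}

Fix an integer $T\ge1$, and set $\theta=\sqrt T$ and $\delta=2^{-T}/12$. Vectors in $\RR^{T+1}$ are indexed by the dates $0,\dots,T$, and $e_i$ are the coordinate vectors. Let $c_i=3\delta(2^i-1)$, so that
$$c_{i+1}=2c_i+3\delta,\qquad3\delta\le c_i\le\tfrac14\quad(1\le i\le T).$$
Define the skew-symmetric matrix $\Sigma_{ij}=\op{sign}(j-i)$ and
$$\begin{aligned}
b&=(2,\,1-c_1,\dots,1-c_T),\\
p&=\big(0,\tfrac1{4T},\dots,\tfrac1{4T},\tfrac14\big),\qquad\bar w=b+\Sigma p-p.
\end{aligned}$$
Since $\sum_ip_i\le\frac12$, we have
\begin{equation}\label{eq_wbar}
2\le\bar w_0\le\tfrac52,\quad\tfrac14\le\bar w_i\le\tfrac32\ \ (i\ge1),\quad\bar w_T\le1.
\end{equation}
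Let $\Delta=\{u\in\RR^{T+1}:u\ge0,\ \sum_iu_i\le1\}$ and
$$\mc C=\{(u,m)\in\Delta\times\RR:\|u-p\|\le m\}.$$
For $\zeta=(w,s,w',s')\in(\RR^{T+1}\times\RR)^2$, consider the system
\begin{equation}\label{eq_block}
\begin{aligned}
(b-w+\Sigma u'-u,\ s'-\theta m)&\in\mathrm N_{\mc C}(u,m),\\
(b-w'+\Sigma u-u',\ s-\theta m')&\in\mathrm N_{\mc C}(u',m').
\end{aligned}
\end{equation}
Because $\langle u,\Sigma u'\rangle+\langle u',\Sigma u\rangle=0$, this is a strongly monotone variational inequality on $\mc C^2$. By Lemma \ref{lemma_vi} it has a unique solution, and we set
$$H(\zeta)=\big(e_0-u,\ \tfrac s\theta-m',\ e_0-u',\ \tfrac{s'}\theta-m\big).$$

\begin{lemma}\label{lemma_block}
The mapping $H$ has the following properties.
\begin{itemize}
\item[(i)] It is $1$-cocoercive.
\item[(ii)] $H=(\nabla_{(w,s)}\Phi,-\nabla_{(w',s')}\Phi)$ for a continuously differentiable function $\Phi$.
\item[(iii)] At $\bar\zeta=(\bar w,0,\bar w,0)$ we have $H(\bar\zeta)=(e_0-p,0,e_0-p,0)$, and $\|H(\zeta)-H(\bar\zeta)\|\le\frac3\theta\|\zeta-\bar\zeta\|$ for all $\zeta$.
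\item[(iv)] Let $0\le t\le T$, $s,s'\ge\frac32\theta$, and $|w_i|,|w_i'|\le\delta$ for all $i\ge t$. Then $H(\zeta)=(e_0-u,0,e_0-u',0)$, where $u$ and $u'$ vanish after date $t$ and depend only on $(w_i,w_i')_{i\le t}$. If $t=0$, then $H(\zeta)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take two inputs, and let a tilde denote the difference between the two values of a quantity. Adding the monotonicity inequalities of $\mathrm N_{\mc C}$ for the two lines of \eqref{eq_block} cancels the terms in $\Sigma$ and gives
\begin{multline}\label{eq_mono}
\|\tilde u\|^2+\|\tilde u'\|^2\le-\langle\tilde w,\tilde u\rangle-\langle\tilde w',\tilde u'\rangle\\
+(\tilde s'-\theta\tilde m)\tilde m+(\tilde s-\theta\tilde m')\tilde m'.
\end{multline}
It follows that
\begin{multline*}
\langle\tilde H,\tilde\zeta\rangle\ge\|\tilde u\|^2+\|\tilde u'\|^2\\
+\theta\big(\tfrac{\tilde s}\theta-\tilde m'\big)^2+\theta\big(\tfrac{\tilde s'}\theta-\tilde m\big)^2\ge\|\tilde H\|^2.
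\end{multline*}
In particular $H$, and hence the solution of \eqref{eq_block}, is continuous in $\zeta$.

(ii) Write $\alpha=(u,m)$, $\alpha'=(u',m')$ and
$$\begin{aligned}
\mc L(\zeta;\alpha,\alpha')={}&\langle b-w,u\rangle+s'm-\tfrac12(\|u\|^2+\theta m^2)\\
&-\langle b-w',u'\rangle-sm'+\tfrac12(\|u'\|^2+\theta m'^2)\\
&+\langle u,\Sigma u'\rangle.
\end{aligned}$$
System \eqref{eq_block} says that $(\alpha,\alpha')$ is a saddle point of $\mc L(\zeta;\cdot,\cdot)$ on $\mc C^2$, with $\alpha$ maximizing. Let $W(\zeta)$ be the saddle value. The function $\mc L$ is affine in $\zeta$, with gradient $\Gamma(\alpha,\alpha')=(-u,-m',u',m)$. If $\zeta_\circ$ has saddle point $(\alpha_\circ,\alpha_\circ')$, the saddle inequalities give
$$\begin{aligned}
\langle\Gamma(\alpha,\alpha_\circ'),\zeta_\circ-\zeta\rangle&\le W(\zeta_\circ)-W(\zeta)\\
&\le\langle\Gamma(\alpha_\circ,\alpha'),\zeta_\circ-\zeta\rangle.
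\end{aligned}$$
By continuity of the solution, $\nabla W(\zeta)=\Gamma(\alpha,\alpha')$. Take $\Phi=W+w_0-w_0'+(s^2-s'^2)/(2\theta)$.

(iii) At $\bar\zeta$ the solution is $\alpha=\alpha'=(p,0)$, since both left-hand sides of \eqref{eq_block} then vanish. For any $\zeta$, put $r=\|(m,m')\|$ and $\eta=\|\zeta-\bar\zeta\|$. The definition of $\mc C$ gives $\|(u-p,u'-p)\|\le r$. Hence \eqref{eq_mono}, applied to $\zeta$ and $\bar\zeta$, yields
$$\theta r^2\le\big(\|(w-\bar w,w'-\bar w)\|+\|(s,s')\|\big)r\le\sqrt2\,\eta r.$$
So $r\le\sqrt2\,\eta/\theta$, and
$$\|H(\zeta)-H(\bar\zeta)\|^2\le r^2+(r+\eta/\theta)^2\le9\eta^2/\theta^2.$$

(iv) Set $m=s'/\theta$ and $m'=s/\theta$. Since $\|u-p\|\le\frac32$ on $\Delta$, system \eqref{eq_block} holds as soon as
\begin{equation}\label{eq_timing}
\begin{aligned}
\pi&:=b-w+\Sigma u'-u\in\mathrm N_\Delta(u),\\
\pi'&:=b-w'+\Sigma u-u'\in\mathrm N_\Delta(u').
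\end{aligned}
\end{equation}
For $u\in\Delta$, the first inclusion is equivalent to $\langle\pi,u\rangle\ge\max\{0,\pi_0,\dots,\pi_T\}$.

If $t=0$, take $u=u'=e_0$. Then $\pi_0=1-w_0>0$ and $\pi_j=-c_j-w_j\le0$ for $j\ge1$. The same holds for $\pi'$, so \eqref{eq_timing} is satisfied.

If $t\ge1$, let $(u,u')$ solve \eqref{eq_timing} with $\Delta$ replaced by its face $\{u\in\Delta:u_j=0\ \forall j>t\}$. This solution exists by Lemma \ref{lemma_vi} and depends only on $(w_i,w_i')_{i\le t}$. To show that it solves \eqref{eq_timing}, it suffices by symmetry to prove $\pi_j\le\max\{0,\pi_t\}$ for $j>t$. With $U=\sum_iu_i$ and $U'=\sum_iu_i'$, we have
$$\pi_j=1-U'-c_j-w_j\le1-U'-c_{t+1}+\delta.$$
If $U'=1$, this is negative. If $U'<1$, mass can be added to $u_t'$, so $\pi_t'\le0$. The terms $u_t'-u_t$ and $u_t-u_t'$ cancel in $\pi_t+\pi_t'$, and therefore
$$\begin{aligned}
\pi_t\ge\pi_t+\pi_t'&=(1-U)+(1-U')-2c_t-w_t-w_t'\\
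&\ge1-U'-2c_t-2\delta\\
&=1-U'-c_{t+1}+\delta\ge\pi_j,
\end{aligned}$$
as required.
\end{proof}

\subsection{Linking the blocks}

Fix an integer $J\ge1$, and set $M=JT$ and $\omega=1/80$. Write each $k\in\{1,\dots,M\}$ as $k=jT+i$, with $0\le j<J$ and $1\le i\le T$. Define $z_k^*>0$ by
$$(z_k^*)^2=\begin{cases}T\omega^j(\bar w_Tp_T-\omega\bar w_0)&\text{if }i=T\text{ and }k<M,\\ T\omega^j\bar w_ip_i&\text{otherwise.}\end{cases}$$
By \eqref{eq_wbar}, this is well defined and
\begin{equation}\label{eq_zstar}
\begin{aligned}
&(z_k^*)^2=\tfrac14\bar w_i\omega^j\le\tfrac38\omega^j&&\text{if }i<T,\\
&\tfrac1{32}T\omega^j\le(z_k^*)^2\le\tfrac14T\omega^j&&\text{if }i=T.
\end{aligned}
\end{equation}
In particular, $\bs z^*=(z^*,z^*)$ satisfies $\|\bs z^*\|^2\le2T$.

For $z\in\RR^M$, let $r_k=z_k/z_k^*$ for $k\ge1$ and $r_0=1$. For $0\le j<J$, define the affine map
$$\mc A_j(z)=\big(\bar w_0r_{jT},\dots,\bar w_Tr_{jT+T},\ 2\theta(1-r_{jT+T})\big).$$
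Note that $\mc A_j(z^*)=(\bar w,0)$. For $\bs z=(z,z')$, set
$$\phi(\bs z)=\sum_{j=0}^{J-1}\omega^j\Phi(\mc A_j(z),\mc A_j(z'))$$
and $G=(\nabla_z\phi,-\nabla_{z'}\phi)$. Let $\Pi_k$ set to zero the coordinates of $z$ and $z'$ with index above $k$, and let $\tau=\frac\delta3\min_kz_k^*$.

\begin{lemma}\label{lemma_chain}
The mapping $G$ has the following properties.
\begin{itemize}
\item[(i)] $G(\bs z^*)=-\bs z^*/T$.
\item[(ii)] It is $\frac1{320}$-cocoercive, and for all $\bs z$,
$$\|G(\bs z)-G(\bs z^*)\|\le\tfrac{960}\theta\|\bs z-\bs z^*\|.$$
\item[(iii)] If $1\le k\le M$ and $|z_l|,|z_l'|\le\tau$ for all $l\ge k$, then $G(\bs z)=\Pi_kG(\Pi_k\bs z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B_j$ be the linear part of $\bs z\mapsto(\mc A_j(z),\mc A_j(z'))$ and let $H_j(\bs z)=H(\mc A_j(z),\mc A_j(z'))$. By Lemma \ref{lemma_block}(ii), $G=\sum_j\omega^jB_j^\top H_j$.

(i) Let $k=jT+i$ with $1\le i\le T$. By Lemma \ref{lemma_block}(iii), block $j$ contributes $-\omega^j\bar w_ip_i/z_k^*$ to coordinate $k$ of each agent. If $i=T$ and $k<M$, block $j+1$ also contributes $\omega^{j+1}\bar w_0/z_k^*$. In both cases the total is $-z_k^*/T$.

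(ii) The columns of $B_j$ are orthogonal, and only those with index $jT+i$, $0\le i\le T$, can be nonzero. By \eqref{eq_wbar} and \eqref{eq_zstar}, their squared norms multiplied by $\omega^j$ are at most
$$\tfrac{200\omega}T,\qquad6,\qquad\tfrac{32(1+4T)}T$$
for $i=0$, $0<i<T$ and $i=T$, respectively. All three numbers are at most $160$. Each coordinate belongs to at most two blocks, so $B=\op{col}(\omega^{j/2}B_j)_j$ has $\|B\|^2\le320$.

Put $\bs H=\op{col}(\omega^{j/2}H_j)_j$, so that $G=B^\top\bs H$. With tildes for differences, Lemma \ref{lemma_block}(i) gives
$$\langle\tilde G,\tilde{\bs z}\rangle\ge\|\tilde{\bs H}\|^2\ge\tfrac1{320}\|\tilde G\|^2.$$
If one of the two points is $\bs z^*$, Lemma \ref{lemma_block}(iii) gives $\|\tilde{\bs H}\|\le\frac3\theta\|B\tilde{\bs z}\|$, hence $\|\tilde G\|\le\frac3\theta\|B\|^2\|\tilde{\bs z}\|$.

(iii) For $l\ge k$ we have $|r_l|,|r_l'|\le\delta/3$. Blocks with $jT+T<k$ involve only coordinates below $k$. Every other block has $s,s'\ge\frac32\theta$ and satisfies the hypothesis of Lemma \ref{lemma_block}(iv) with $t=\max\{k-jT,0\}$, both at $\bs z$ and at $\Pi_k\bs z$. If $t=0$, its contribution is zero. If $t\ge1$, its contribution is supported on coordinates up to $k$ and is the same at the two points.
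\end{proof}

\subsection{The hard games}

\begin{proof}
We prove the two bounds in the maximum separately.

\textit{The noiseless game.} Take $T=\lfloor\kappa/10^6\rfloor$ and $J=\lfloor K/T\rfloor+1$, so that $K+1\le M\le K+T$. Replacing a cost $f$ by $\lambda^2f(\cdot/\lambda)$ rescales distances and preserves $\mu,\ell,\beta,L$. We may therefore assume $D=\|\bs z^*\|$.

For $O\in\RR^{d\times M}$ with orthonormal columns $o_1,\dots,o_M$, set $\bs O=\op{diag}(O,O)$ and
$$f_1(\bs x)=-f_2(\bs x)=\tfrac\mu2(\|x_1\|^2-\|x_2\|^2)+\mu T\phi(\bs O^\top\bs x).$$
Then $\FF(\bs x)=\mu\bs x+\mu T\bs OG(\bs O^\top\bs x)$. By Lemma \ref{lemma_chain}, $\FF$ vanishes at $\bs x^*=\bs O\bs z^*\in\bs\Omega$ and is $\mu$-strongly monotone. In particular, each $f_i$ is convex in $x_i$. The restricted Lipschitz constant is at most
$$\mu(1+960\sqrt T)\le\mu\sqrt\kappa\le\ell.$$
By the Cauchy--Schwarz inequality, the sum of a $\frac1{a_1}$-cocoercive and a $\frac1{a_2}$-cocoercive mapping is $\frac1{a_1+a_2}$-cocoercive. Here
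$$a_1+a_2=\mu(1+320T)\le\mu\kappa\le\min\{L,1/\beta\},$$
so $\FF$ is $\beta$-cocoercive and $L$-Lipschitz. Assumptions \ref{ass_mon}--\ref{ass_lip} and \ref{ass_hard} hold.

\textit{Hiding the coordinates.} Draw $O$ uniformly, independently of the seed, in dimension
$$d\ge M+4M^2(D+R)^2/\tau^2.$$
Consider an auxiliary run in which the $k$-th query $\bs v^k=(v_1^k,v_2^k)$ receives the answer
$$\mu\bs v^k+\mu T\bs O\,\Pi_kG(\Pi_k\bs O^\top\bs v^k),$$
and call its output $\bs v^{K+1}$. This answer uses only the columns $o_1,\dots,o_k$. By induction, $\bs v^k$ is a function of the seed and of $o_1,\dots,o_{k-1}$. Given these, each $o_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Hence
$$\EE\langle o_l,v_i^k\rangle^2\le\frac{(D+R)^2}{d-M},\qquad i=1,2.$$
By Markov's inequality and a union bound over at most $2M^2$ triples, with probability at least $\frac12$,
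\begin{equation}\label{eq_event}
|\langle o_l,v_i^k\rangle|\le\tau\quad\text{for }k\le K+1,\ l\ge k,\ i=1,2.
\end{equation}
On this event, Lemma \ref{lemma_chain}(iii) shows that every auxiliary answer equals $\FF(\bs v^k)$. The true run then coincides with the auxiliary one. Since $M\ge K+1$ and $\tau\le z_M^*/2$, \eqref{eq_zstar} gives
$$\|\hat{\bs x}-\bs x^*\|^2\ge2(z_M^*-\tau)^2\ge\frac{T\omega^{J-1}}{64}\ge\frac{D^2}{128}\,80^{-K/T}.$$
We take expectations and use $T\ge\kappa/(2\cdot10^6)$ and $\ln80<5$. This proves the first bound on average over $O$, and hence for some $O$.

For a deterministic algorithm, one can instead choose each $o_l$ orthogonal to the earlier columns and to all $v_i^k$ with $k\le\min\{l,K+1\}$. This is possible for $d=3M$ and ensures \eqref{eq_event}, as claimed in Remark \ref{rem_dim}.

\textit{The noisy game.} Let $\sigma>0$, let $e\in\RR^d$ be a unit vector, and put $\eta=\min\{D,\sigma/(2\mu\sqrt K)\}$. For $\xi\sim\mc N(0,\sigma^2)$, consider the two games
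$$f_1=-f_2=\tfrac\mu2(\|x_1\mp\eta e\|^2-\|x_2\|^2)+\xi\langle e,x_1\rangle.$$
They have $\bs x^*=(\pm\eta e,0)$ and $\FF(\bs x)=\mu(\bs x-\bs x^*)$, so they satisfy the required assumptions. Each answer is equivalent to an independent observation from $\mc N(\mp\mu\eta,\sigma^2)$. The Kullback--Leibler divergence between the two laws of $K$ observations is $2K\mu^2\eta^2/\sigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

In one of the two games, therefore, $\langle e,\hat x_1\rangle$ is zero or has the wrong sign with probability at least $\frac14$. For that game,
$$\EE\|\hat{\bs x}-\bs x^*\|^2\ge\frac{\eta^2}4\ge\frac1{16}\min\Big\{D^2,\frac{\sigma^2}{\mu^2K}\Big\},$$
which proves the second bound.
\end{proof}

\end{document}
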